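\documentclass[10pt, a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Ilo}{\underline{I}}
\newcommand{\Iup}{\overline{I}}
\newcommand{\Ex}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{On multiple information that is additive and does not lock:\\ impossible for four variables, unique for three scalar Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutual information is additive on independent systems, and it does not lock: joining a variable $Z$ to one argument raises it by at most $H(Z)$. We require these two properties of a measure of multiple information that satisfies Magri's axioms. We prove that no such measure exists for four finite variables, although one exists for three. We also prove that all such measures, extended by quantization, agree on any three scalar jointly Gaussian variables with nonsingular covariance. Their common value is $-\log\sin\min\{s,\pi/2\}$, where $2s$ is the sum of the three angles $\arccos|\rho_{ij}|$. Finally, no label-invariant measure of shared information for four sources satisfies the Williams and Beer axioms, the identity property, additivity, asymptotic continuity and no locking. Neither impossibility result assumes local positivity.
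\end{abstract}

\section{Introduction}

This work answers three questions about multiple information, the extension of mutual information to more than two variables.
\emph{Question one} is for how many variables there is an extension that satisfies the axioms of Magri \cite{magri}, is additive, and does not lock.
\emph{Question two} is whether these requirements determine the multiple information of three scalar Gaussian variables.
\emph{Question three} is whether the properties established in \cite{broja, rauh_continuity} for the information shared by two sources can be retained for four sources.

We first recall the background. In the information diagrams of Hu and Yeung \cite{hu, yeung}, mutual information is the size of the intersection of two regions. The size assigned to a triple intersection is, up to a sign convention, McGill's interaction information \cite{mcgill}, which can be negative. Magri \cite{magri} listed the properties that a non-negative replacement should have. He proposed a candidate built from \emph{descriptors}, which are chains of ever coarser functions of a target variable. His list leaves much freedom. For example, it is satisfied by the smallest pairwise mutual information, which was proposed for Gaussian variables in \cite{rosas}. A different definition, also with an explicit Gaussian value, is given in \cite{ostergaard}.

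Williams and Beer \cite{wb} asked how much information several sources share about a target. Rauh et al.\ \cite{rauh_continuity} tested the measures proposed for two sources against properties of Shannon's own quantities: additivity, continuity and the absence of locking. The measure of Bertschinger et al.\ \cite{broja} has all three. Additivity and the absence of locking are also familiar requirements on generalizations of the mutual information of two systems \cite{rubboli}. For more sources, the best known obstruction is that the identity property \cite{harder} conflicts with local positivity, that is, with the non-negativity of every atom \cite{rauh_reconsidering}; related results are surveyed in \cite{liardi}. Likewise, Jakobsen's example \cite{jakobsen} excludes an information diagram for four variables in which every atom is non-negative. These obstructions do not apply to a measure that gives up local positivity, as Magri's does.

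The paper is organized as follows. We first show that additivity and the absence of locking confine multiple information between two explicit bounds. The upper bound is the one suggested by Magri's canonical descriptor. For question one, we show that the lower bound is itself a valid measure for three variables, and we construct four variables for which additivity forces a value above the upper bound. For question two, we show that the bounds coincide on every nonsingular triple of scalar Gaussians, and we compute their value. For question three, we transfer the impossibility result to shared information.

\subsection{Notations and conventions}
Logarithms are natural. Random variables take finitely many values, except where they are said to be Gaussian, and $\mathbb{X}$ is the alphabet of $X$. For a tuple $R=(R_1,\dots,R_N)$, we write $R_{-k}$ for the tuple with $R_k$ left out. A bold letter such as $\mathbf{X}$ denotes $n$ independent copies of $X$. Functional relations between variables are required to hold almost surely. We write $h_2$ for the binary entropy and $\KL$ for the relative entropy.

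\section{Two bounds on multiple information} \label{sec:bounds}

Let $J(X_1;\dots;X_K)$, or $J(X)$ for short, be a real function of the joint distribution, defined for $1\le K\le N$. We call $J$ a \emph{regular multiple information of order $N$} if it has the following properties.
\begin{enumerate}
\item \emph{Non-negativity}: $J\ge 0$.
\item \emph{Symmetry}: the order of the arguments does not matter.
\item \emph{Monotonicity}: adding an argument does not increase $J$.
\item \emph{Self-information}: $J(X_1)=H(X_1)$ and $J(X_1;X_2)=I(X_1;X_2)$.
\item \emph{Blackwell property}: if $X_{K-1}$ is a function of $X_K$, then deleting $X_K$ does not change $J$.
\item \emph{Additivity}: if the tuples $X$ and $X'$ are independent, then $J\big((X_1,X_1');\dots;(X_K,X_K')\big)=J(X)+J(X')$.
\item \emph{No locking}: if $X_1'$ is a function of $(X_1,Z)$, then $J(X_1';X_2;\dots;X_K)\le J(X_1;X_2;\dots;X_K)+H(Z)$.
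\end{enumerate}
Properties 1--5 and their names come from \cite{magri}. They imply his further requirement that $J$ vanish when one variable is independent of each of the others. For constant $Z$, property 7 is the data processing inequality, and it makes $J$ invariant under relabeling of the outcomes. In the language of diagrams, property 7 says that enlarging one region by an area $H(Z)$ enlarges the intersection by no more than that area.

For a tuple $X=(X_1,\dots,X_N)$, the lower bound is
\begin{equation} \label{eq:lower}
\Ilo(X) \triangleq \sup_{W}\Big\{\sum_{k=1}^N I(X_k;W)-(N-1)\,I(X;W)\Big\},
\end{equation}
where $W$ ranges over all variables jointly distributed with $X$. This functional is known. Up to a constant factor, it belongs to the family that Beigi and Gohari derive from the Gray--Wyner region, and for which they prove data processing and additivity on independent copies \cite{beigi}. It is also the largest rate of common randomness, net of all communication, that a helper who sees $X$ can establish among $N$ parties \cite{ahlswede, liu}.

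The upper bound uses Han's dual total correlation \cite{han},
\begin{equation} \label{eq:dtc}
D(R)\triangleq H(R)-\sum_{k=1}^N H(R_k\mid R_{-k})=\sum_{k=1}^N H(R_{-k})-(N-1)\,H(R).
\end{equation}
For $N\ge2$, we say that $R=(R_1,\dots,R_N)$ is a \emph{leave-one-out representation} of $X$ if $X_k$ is a function of $R_{-k}$ for every $k$. One always exists, since we may take every $R_k$ equal to $X$. We define
\begin{equation} \label{eq:upper}
\Iup(X)\triangleq\inf\big\{D(R): R \text{ is a leave-one-out representation of } X\big\}.
\end{equation}
Every regular multiple information of order $N$ satisfies\footnote{See Theorem \ref{thm:bounds} in Appendix \ref{app:bounds}.}
\begin{equation} \label{eq:sandwich}
\Ilo(X)\le J(X)\le\Iup(X).
\end{equation}

Equation (\ref{eq:upper}) arises naturally from descriptors. A descriptor of $Y$ is a chain $Y=Y^0\to Y^1\to\dots\to Y^L$ in which each variable is a function of the previous one and the last is constant. Magri's shared information is
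\begin{equation} \label{eq:magri}
I(X_1{:}\dots{:}X_N;Y)=\min_{\text{descriptors}}\ \sum_{\ell=1}^L\sum_{y^\ell}p(y^\ell)\,\min_k I(X_k;Y^{\ell-1}\mid y^\ell).
\end{equation}
Take as the target a leave-one-out representation $R$, and use the canonical descriptor, which deletes one coordinate at a time. If each step is charged to the source that does not see the deleted coordinate, the total is at most $D(R)$. In fact, the infimum of Equation (\ref{eq:magri}) over all targets that determine $X$ lies between the same two bounds.\footnote{See Theorem \ref{thm:descriptor} in Appendix \ref{app:bounds}.} Equation (\ref{eq:sandwich}) shows that this descriptor bound constrains every regular measure, whether or not it is defined through descriptors.

\section{Addressing question one} \label{sec:one}

\emph{A regular multiple information of order $N$ exists if and only if $N\le 3$.}

For $N\le3$, Equation (\ref{eq:lower}) has all seven properties,\footnote{See Theorem \ref{thm:three} in Appendix \ref{app:three}.} so it is the smallest regular measure. Moreover, every regular measure yields a diagram for three variables with non-negative atoms. Up to symmetry, these atoms are
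\[
J(X),\qquad I(X_1;X_2)-J(X),\qquad H(X_1)-I(X_1;X_2)-I(X_1;X_3)+J(X).
\]
The last one is non-negative by Equation (\ref{eq:sandwich}) with $W=X_1$. The total area of the diagram need not equal $H(X)$.

For $N=4$, arrange four variables in a square and take one function of each row and one of each column:
\begin{equation} \label{eq:square}
\begin{array}{cc|c} R_1 & R_2 & A\\ R_3 & R_4 & B\\ \hline U & V & \end{array}
\qquad\qquad
\begin{aligned} A&=A(R_1,R_2), & B&=B(R_3,R_4),\\ U&=U(R_1,R_3), & V&=V(R_2,R_4).\end{aligned}
\end{equation}
Then $R$ is a leave-one-out representation of
\begin{equation} \label{eq:cross}
X=\big((B,V),\,(B,U),\,(A,V),\,(A,U)\big).
\end{equation}
Suppose that the pair $(A,B)$ is independent of the pair $(U,V)$. Additivity gives $J(X)=I(A;B)+I(U;V)$. A regular measure of order four can therefore exist only if, for all such independent pairs,
\begin{equation} \label{eq:false}
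I(A;B)+I(U;V)\le D(R).
\end{equation}
For sets, this inequality is true. A point that lies in both rows, or in both columns, lies in at least two of the four regions, and $D(R)$ is the area covered at least twice.

For random variables, Equation (\ref{eq:false}) is false.\footnote{See Theorems \ref{thm:example}, \ref{thm:exact} and \ref{thm:nogo} in Appendix \ref{app:four}.} Let $M=2^L$ for a large integer $L$. Define weights $m(0)=1$ and $m(j)=2^{L-j}$ for $1\le j\le L$, and consider the distribution on $\{0,\dots,L\}^4$ given by
\begin{equation} \label{eq:example}
p(r_1,r_2,r_3,r_4)\ \propto\ m(r_1)\,m(r_2)\,m(r_3)\,m(r_4)\ M^{2(r_3-r_1)(r_2-r_4)}.
\end{equation}
The columns interact only through $U=R_3-R_1$ and $V=R_2-R_4$, and $I(U;V)$ already equals $D(R)$. Nevertheless, the rows have a correlation that $(U,V)$ almost completely hides. Consider the two rare events that the first row is zero and that the second row is zero. Given one, the other has probability about $1/(2M)$. Yet when either event occurs, an observer of $(U,V)$ assigns it a probability that is on average only $O(M^{-3})$.

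Take enough copies for each event to occur about once, and let $A$ and $B$ record whether it did. Then $I(A;B)$ is at least of order $M^{-2}$, while the dependence between $(A,B)$ and the copies of $(U,V)$ is $O(M^{-3})$. A random permutation removes this dependence, at a cost in $D(R)$ that is asymptotically equal to the dependence removed. The result is a violation of Equation (\ref{eq:false}) by exactly independent pairs.

\section{Addressing question two} \label{sec:two}

We extend $J$ to real variables in the way that is standard for mutual information. Namely, $J(X_1;X_2;X_3)$ is the supremum of $J\big(f_1(X_1);f_2(X_2);f_3(X_3)\big)$ over measurable functions $f_k$ with finitely many values.

Let $X_1,X_2,X_3$ be scalar and jointly Gaussian, with nonsingular covariance and correlation coefficients $\rho_{ij}$. Define
\begin{equation} \label{eq:angles}
\theta_{ij}=\arccos|\rho_{ij}|,\qquad s=\frac{\theta_{12}+\theta_{13}+\theta_{23}}{2}.
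\end{equation}
Thus $\theta_{ij}$ is the angle between the lines spanned by the centered variables, and $s$ is half the perimeter of the triangle that these lines form. \emph{Every regular multiple information of order three satisfies}\footnote{See Theorem \ref{thm:gauss} in Appendix \ref{app:gauss}.}
\begin{equation} \label{eq:gauss}
J(X_1;X_2;X_3)=\begin{cases}-\log\sin s & \text{if } s<\pi/2,\\ 0 & \text{if } s\ge\pi/2.\end{cases}
\end{equation}
The same value is obtained from Equation (\ref{eq:magri}), if we minimize it over the targets that determine the sources and extend it in the same way.

Equation (\ref{eq:gauss}) has three features worth noting. First, it continues the formula $I(X_1;X_2)=-\log\sin\theta_{12}$, in which $\theta_{12}$ is half the length of a round trip between two lines. Second, it has a threshold. If all correlations equal $\rho$, then $J=0$ for $\rho\le 1/2$, and
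\[
J=\frac12\log\frac{2}{(1-\rho)(1+2\rho)^2}\qquad\text{for }\rho>\frac12 .
\]
Third, it differs from the smallest pairwise mutual information and from the triple intersection of the Hu and Yeung diagram. Both are positive at $\rho=1/2$.

The formula comes from a representation of Gaussian triples. When $s<\pi/2$, the variables are, up to scale, the three pairwise sums of conditionally independent measurements $R_1,R_2,R_3$ of a Gaussian variable $W$. The measurements can be weighted so that each sum retains all that its two terms say about $W$. This makes the two bounds in Equation (\ref{eq:sandwich}) equal. When $s\ge\pi/2$, there is a leave-one-out representation with independent coordinates, so the upper bound is zero.

\section{Addressing question three} \label{sec:three}

Let $I_\cap(X_1{:}\dots{:}X_K;Y)$, for $K\le N$, be a function of the joint distribution that is invariant under relabeling of the outcomes of each variable. Consider the following properties.
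\begin{enumerate}
\item[(i)] \emph{Williams and Beer axioms} \cite{wb}: $I_\cap$ is symmetric in the sources and equals $I(X_1;Y)$ for $K=1$. Adding a source does not increase it, and leaves it unchanged if the new source determines one already present.
\item[(ii)] \emph{Identity property} \cite{harder}: $I_\cap\big(X_1{:}X_2;(X_1,X_2)\big)=I(X_1;X_2)$.
\item[(iii)] \emph{Additivity}: the values of two independent systems add when the systems are joined source by source and target with target.
\item[(iv)] \emph{Asymptotic continuity}: for distributions on the same joint alphabet $\mathbb{A}$ at total variation distance $\epsilon$, the values differ by at most $C\epsilon\log|\mathbb{A}|+\zeta(\epsilon)$. Here $C$ and $\zeta$ do not depend on the alphabet, and $\zeta(\epsilon)\to0$ as $\epsilon\to0$.
\item[(v)] \emph{No locking}: replacing a source $X_1$ by a function of $(X_1,Z)$ raises $I_\cap$ by at most $H(Z)$.
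\end{enumerate}
For $N=2$, the shared information of Bertschinger et al.\ has all of these properties \cite{broja, rauh_continuity, rauh_reconsidering}. \emph{For $N\ge4$, no measure has all of them.}\footnote{See Theorem \ref{thm:pid} in Appendix \ref{app:pid}.}

The proof uses Magri's passage from shared to multiple information, which takes the tuple of sources as the target. Properties (i), (iii) and (iv) imply that every other target that determines the sources gives the same value. The resulting multiple information is then regular, and Section \ref{sec:one} applies.

\section{Discussion}

The obstructions in \cite{rauh_reconsidering} and \cite{jakobsen} come from two independent bits and their sum, and they concern the signs of atoms. The obstruction found here concerns only the intersection of all the regions, and such examples cannot produce it. Indeed, suppose that the mutual information of each pair in Equation (\ref{eq:square}) is the entropy of a common function of that pair, as it is for linear functions of independent uniform bits. Let $Z$ consist of these two common functions. Every $R_{-k}$ determines $Z$, so $D(R)$ equals $H(Z)$ plus a non-negative conditional term, and Equation (\ref{eq:false}) holds. The failure therefore depends on mutual information that no common function carries.

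Additivity cannot be dropped from the answer to question one, because the smallest pairwise mutual information has the other six properties for every $N$. No locking enters only through the upper bound in Equation (\ref{eq:sandwich}). Our proof of that bound needs the coefficient of $H(Z)$ in property 7 to be one, as it is for mutual information.

Uniqueness has been proved here only where the two bounds meet. We do not claim it for arbitrary finite triples or for triples of Gaussian vectors. Characterizing the triples with $\Ilo=\Iup$ is a natural next problem.

\newpage
\appendix
\section{Supporting results and proofs}

\subsection{Standard tools} \label{app:tools}

We use three published results.

\emph{Covering} \cite{ck}. Fix $(X,W)$ and $\delta>0$. For large $n$ there is a function $\hat W$ of $\mathbf X$, taking at most $e^{n(I(X;W)+\delta)}$ values in $\mathbb W^n$, with the following property. The letters of $\mathbf X$ and $\hat W$ at a uniformly random position have a joint distribution within total variation distance $\delta$ of $P(X,W)$.

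\emph{Privacy amplification} \cite{ck}. Fix $(X,Y)$ and $\delta>0$. There are functions $S$ of $\mathbf X$, with values in a set of size $\lceil e^{n(H(X\mid Y)-\delta)}\rceil$, such that the total variation distance between $P(S,\mathbf Y)$ and the product of the uniform distribution with $P(\mathbf Y)$ tends to zero as $n\to\infty$.

\emph{Marton's inequality} \cite{marton}. Let $Q$ be a distribution on $\mathbb A^n$ and let $\Pi$ be a product distribution on $\mathbb A^n$. There is a coupling of the two in which the expected fraction of differing positions is at most $\sqrt{\KL(Q\|\Pi)/(2n)}$.

We also use two elementary facts. First, let $O$ and $O'$ be random strings in $\mathbb A^n$ whose expected fraction of differing positions is $\epsilon$. The \emph{correction} from $O$ to $O'$ is the string $Z$ that has a blank where they agree and the letter of $O'$ elsewhere. Subadditivity of entropy and concavity of $h_2$ give
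\begin{equation} \label{eq:correction}
H(Z)\le n\big(h_2(\epsilon)+\epsilon\log|\mathbb A|\big).
\end{equation}
If the letters are tuples, each component of $O'$ is a function of $Z$ and the same component of $O$.

Second, let $R^Z$ be the tuple with coordinates $(R_k,Z)$. The last expression in Equation (\ref{eq:dtc}) gives
\begin{equation} \label{eq:append}
D(R^Z)\le D(R)+N\,H(Z),\qquad\text{and}\qquad D(R^Z)=D(R)+H(Z)\ \text{ if $Z$ is independent of $R$.}
\end{equation}

\subsection{Proof of Equation (\ref{eq:sandwich})} \label{app:bounds}

\begin{theorem}[Conditional form of no locking] \label{thm:lipschitz}
Let $J$ be regular of order $N$. For jointly distributed $N$-tuples $X$ and $X'$,
\[
J(X')\le J(X)+\sum_{k=1}^N H(X_k'\mid X_k).
\]
\end{theorem}

\begin{proof}
By symmetry, it suffices to change only the first coordinate. Given $\mathbf X_1$, list the possible values of $\mathbf X_1'$ by decreasing conditional probability, and let $Z$ be the position of the actual value. Then $\mathbf X_1'$ is a function of $(\mathbf X_1,Z)$, and $Z\le 1/p(\mathbf X_1'\mid\mathbf X_1)$. Gibbs' inequality with weights proportional to $1/z$ gives
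\[
H(Z)\le \Ex\log Z+\log\big(1+n\log|\mathbb X_1'|\big)\le nH(X_1'\mid X_1)+o(n).
\]
Apply property 7 to the $n$ copies, use additivity, divide by $n$, and let $n\to\infty$.
\end{proof}

\begin{theorem}[Two bounds] \label{thm:bounds}
Let $J$ be regular of order $N\ge2$. Then $\Ilo(X)\le J(X)\le\Iup(X)$ for every $N$-tuple $X$.
\end{theorem}

\begin{proof}
For the lower bound, fix $W$ and $\delta$, and take $\hat W$ from the covering lemma. Subadditivity and concavity of conditional entropy bound $H(\mathbf X_k\mid\hat W)/n$ by the conditional entropy of the letters at a random position. This is at most $H(X_k\mid W)+\delta'$, where $\delta'\to0$ as $\delta\to0$. We have
\begin{align*}
nJ(X)&\overset{(a)}{\ge} H(\hat W)-\sum_k H(\hat W\mid\mathbf X_k)=\sum_k I(\mathbf X_k;\hat W)-(N-1)H(\hat W)\\
&\overset{(b)}{\ge} n\sum_k\big(I(X_k;W)-\delta'\big)-n(N-1)\big(I(X;W)+\delta\big).
\end{align*}
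Step (a) uses additivity, Theorem \ref{thm:lipschitz}, and $J(\hat W;\dots;\hat W)=H(\hat W)$. Step (b) uses the preceding bound and the number of values of $\hat W$. Letting $\delta\to0$ proves the lower bound.

For the upper bound, let $R$ be a leave-one-out representation of $X$ and put $\eta_j=H(R_j\mid R_1,\dots,R_{j-1})$. Privacy amplification gives functions $S_j$ of $\mathbf R_j$, with $\lceil e^{n(\eta_j-\delta)}\rceil$ possible values, each asymptotically uniform and independent of $\mathbf R_1,\dots,\mathbf R_{j-1}$. We can thus couple $S=(S_1,\dots,S_N)$ with a tuple $S'$ of independent uniform variables so that $P(S\ne S')\to0$. Fano's inequality gives
\begin{equation} \label{eq:fano}
H(S_{-k}\mid S'_{-k})=o(n),\qquad H(S_{-k})\ge n\sum_{j\ne k}(\eta_j-\delta)-o(n).
\end{equation}
The tuple $(S'_{-1},\dots,S'_{-N})$ is obtained by joining $N$ independent tuples. The $j$th has a constant in position $j$ and $S_j'$ elsewhere, so its value is zero by properties 2, 4 and 5. Hence $J(S'_{-1};\dots;S'_{-N})=0$, and
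\begin{align*}
nJ(X)&\overset{(a)}{\le}\sum_k H(\mathbf R_{-k}\mid S'_{-k})
\overset{(b)}{\le}\sum_k\big(nH(R_{-k})-H(S_{-k})\big)+o(n)
\overset{(c)}{\le} nD(R)+nN(N-1)\delta+o(n).
\end{align*}
Step (a) uses Theorem \ref{thm:lipschitz} and the fact that $\mathbf R_{-k}$ determines $\mathbf X_k$. Step (b) uses Equation (\ref{eq:fano}) and the fact that $\mathbf R_{-k}$ determines $S_{-k}$. Step (c) uses Equation (\ref{eq:fano}) and $\sum_j\eta_j=H(R)$. Divide by $n$, and let $n\to\infty$ and then $\delta\to0$.
\end{proof}

If $Y$ is any variable that determines the $K$-tuple $X$, then
\begin{equation} \label{eq:lowerY}
\Ilo(X)=\sup_W\Big\{I(Y;W)-\sum_{k=1}^K I(Y;W\mid X_k)\Big\}.
\end{equation}
Indeed, the expression in braces equals $\sum_k I(X_k;W)-(K-1)I(Y;W)$. We have $I(Y;W)\ge I(X;W)$, with equality when $W$ is conditionally independent of $Y$ given $X$.

\begin{theorem}[The two bounds hold for descriptors] \label{thm:descriptor}
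For $N\ge2$ we have $\Ilo(X)\le\inf_Y I(X_1{:}\dots{:}X_N;Y)\le\Iup(X)$, where $Y$ ranges over the variables that determine $X$.
\end{theorem}

\begin{proof}
Fix $Y$, a descriptor, and $W$. By the chain rule, the expression in braces in Equation (\ref{eq:lowerY}) equals
\[
\sum_\ell\sum_{y^\ell}p(y^\ell)\Big[I(Y^{\ell-1};W\mid y^\ell)-\sum_j I(Y^{\ell-1};W\mid X_j,y^\ell)\Big].
\]
For any $k$, dropping the terms with $j\ne k$ shows that the bracket is at most $I(X_k;Y^{\ell-1}\mid y^\ell)$. This proves the first inequality.

For the second, take $Y=R$ and $Y^\ell=(R_{\ell+1},\dots,R_N)$, and choose $k=\ell$ at step $\ell$. That step contributes at most
\[
I(R_{-\ell};R_\ell\mid Y^\ell)=H(R_\ell\mid Y^\ell)-H(R_\ell\mid R_{-\ell}).
\]
These terms sum to $D(R)$.
\end{proof}

\subsection{Properties of Equation (\ref{eq:lower})} \label{app:three}

\begin{theorem}[Three variables] \label{thm:three}
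$\Ilo$ is a regular multiple information of order three.
\end{theorem}

\begin{proof}
Symmetry is immediate, and a constant $W$ gives non-negativity. Monotonicity follows from Equation (\ref{eq:lowerY}) with a fixed $Y$. For $K=1$ the supremum is $H(X_1)$. For $K=2$ the expression in Equation (\ref{eq:lower}) equals $I(X_1;X_2)-I(X_1;X_2\mid W)$, whose supremum is $I(X_1;X_2)$. This proves self-information, and also the Blackwell property for $K=2$.

For $K=3$, suppose that $X_2$ is a function of $X_3$. The choice $W=X_2$ gives $\Ilo(X)\ge I(X_1;X_2)$, and monotonicity gives equality.

For no locking, use Equation (\ref{eq:lowerY}) for both tuples with $Y=(X,Z)$, and note that $I(X_1';W)\le I(X_1;W)+H(Z)$.

Finally, let $X$ and $X'$ be independent. Choosing an auxiliary variable for each of them independently shows that $\Ilo$ is superadditive. Conversely, for any $W$, independence gives
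\begin{align*}
I(X,X';W)&=I(X';W)+I(X;W,X'),\\
I(X,X';W\mid X_k,X_k')&=I(X';W,X_k\mid X_k')+I(X;W,X'\mid X_k)\ \ge\ I(X';W\mid X_k')+I(X;W,X'\mid X_k).
\end{align*}
Thus the expression in Equation (\ref{eq:lowerY}) for the joined tuple is at most the sum of the expression for $X'$ with auxiliary variable $W$ and the expression for $X$ with auxiliary variable $(W,X')$. This proves additivity.
\end{proof}

\subsection{Failure of Equation (\ref{eq:false})} \label{app:four}

\begin{theorem}[A hidden correlation between the rows] \label{thm:example}
There are finite variables $R_1,\dots,R_4$ and functions $A,B,U,V$ as in Equation (\ref{eq:square}) such that
\[
I(A;B)+I(U;V)-I(A,B;U,V)>D(R).
\]
\end{theorem}

\begin{proof}
Let $\mu$ be the measure given by the right-hand side of Equation (\ref{eq:example}), let $\Xi$ be its total mass, and let $R$ have distribution $\mu/\Xi$. Put $U=R_3-R_1$ and $V=R_2-R_4$. Asymptotic notation in this proof refers to $L\to\infty$.

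\emph{The columns.} We have
\begin{equation} \label{eq:exhaust}
D(R)\overset{(a)}{=}I(R_1,R_3;R_2,R_4)+I(R_1;R_3\mid R_2,R_4)+I(R_2;R_4\mid R_1,R_3)\overset{(b)}{=}I(R_1,R_3;R_2,R_4)\overset{(c)}{=}I(U;V).
\end{equation}
Step (a) is an identity of entropies. Step (b) holds because, with one column fixed, $\mu$ factorizes over the two entries of the other. Step (c) holds because $\mu$ is a product of a function of each column and a function of $(u,v)$, so that $(R_1,R_3)$, $U$, $V$, $(R_2,R_4)$ form a Markov chain.

Extend $m$ by zero and put $c(u)=\sum_j m(j)\,m(j+|u|)$. Then
\[
\mu(U{=}u,V{=}v)=c(u)\,c(v)\,M^{2uv}.
\]
For $0\le r<L$ we have $c(r)\ge m(1)\,m(r+1)=2^{2L-r-2}$, and $c(L)=1$. Therefore
\begin{equation} \label{eq:weights}
\Xi\ge c(0)^2\ge\frac{M^4}{16},\qquad \frac{m(0)^2}{c(0)}\le\frac4{M^2},\qquad \sum_{r=1}^L\frac{m(r)^2}{c(r)}\le\sum_{r=1}^{L-1}2^{2-r}+1\le5.
\end{equation}

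\emph{The rows.} Let $F_1=\{R_1=R_2=0\}$ and $F_2=\{R_3=R_4=0\}$. The points of $F_1$ are $(0,0,r,r')$, at which $(U,V)=(r,-r')$. The points of $F_2$ are $(r,r',0,0)$, at which $(U,V)=(-r,r')$. In both cases the weight is $m(r)\,m(r')\,M^{-2rr'}$. Since $\sum_r m(r)=M$, the points with $rr'=0$ have total weight $2M-1$, and the others have total weight at most one. Hence
\begin{equation} \label{eq:events}
\mu(F_1\cap F_2)=1,\qquad 2M-1\le\mu(F_1)=\mu(F_2)\le2M.
\end{equation}
Each value of $(U,V)$ occurs at no more than one point of $F_i$. Thus, for $i=1,2$,
\begin{equation} \label{eq:leak}
\Ex\big[P(F_i\mid U,V)^2\big]=\frac1\Xi\sum_{r,r'=0}^L\frac{m(r)^2}{c(r)}\,\frac{m(r')^2}{c(r')}\,M^{-2rr'}
\le\frac1\Xi\Big(\frac{16}{M^4}+\frac{40}{M^2}+\frac{25}{M^2}\Big)\le\frac{70}{M^2\,\Xi}.
\end{equation}
Here we used Equation (\ref{eq:weights}). The three terms correspond to both, exactly one, and neither of $r,r'$ being zero.

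\emph{Many copies.} Put $q=P(F_1)=O(M^{-3})$ and take $n=\lceil1/q\rceil$ independent copies $\mathbf R$. By Equations (\ref{eq:weights}) and (\ref{eq:events}),
\[
nq\to1,\qquad \frac n\Xi=\frac{1+o(1)}{2M},\qquad q^2\,\Xi\to0.
\]
Let $A$ be the indicator that $F_1$ occurs in none of the copies, and define $B$ likewise from $F_2$. Then
\[
P(A{=}1)=P(B{=}1)=(1-q)^n\to e^{-1},\qquad P(A{=}B{=}1)=(1-2q+1/\Xi)^n\to e^{-2}.
\]
In particular, all four probabilities $p(a,b)$ are bounded away from zero. Convexity of $x\mapsto x^n$ gives
\[
\Cov(A,B)=(1-2q+1/\Xi)^n-(1-2q+q^2)^n\ge n\,(1/\Xi-q^2)\,(1-q)^{2n-2}=\frac{1+o(1)}{2e^2M}.
\]
The total variation distance between $P(A,B)$ and the product of its marginals is $2|\Cov(A,B)|$. By Pinsker's inequality,
\begin{equation} \label{eq:gain}
I(A;B)\ge 8\Cov(A,B)^2\ge\frac{2+o(1)}{e^4M^2}.
\end{equation}

Now let $F$ be one of $F_1$, $F_2$ and $F_1\cup F_2$. Given $(\mathbf U,\mathbf V)$, the probability that $F$ occurs in none of the copies is a product of $n$ independent copies of $G=1-P(F\mid U,V)\in[0,1]$. By Equation (\ref{eq:leak}), the variance of this product is
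\[
(\Ex G^2)^n-(\Ex G)^{2n}\le n\Var G\le n\Ex\big[P(F\mid U,V)^2\big]\le\frac{280\,n}{M^2\,\Xi}=O(M^{-3}).
\]
By inclusion--exclusion, each $p(a,b\mid\mathbf U,\mathbf V)$ is a combination of the constant one and these three products, with coefficients $0$ or $\pm1$. Bounding relative entropy by the $\chi^2$ divergence, we obtain
\begin{equation} \label{eq:loss}
I(A,B;\mathbf U,\mathbf V)\le\sum_{a,b}\frac{\Var p(a,b\mid\mathbf U,\mathbf V)}{p(a,b)}=O(M^{-3}).
\end{equation}
For large $L$, Equations (\ref{eq:gain}) and (\ref{eq:loss}) give $I(A;B)>I(A,B;\mathbf U,\mathbf V)$. Equation (\ref{eq:exhaust}) gives $I(\mathbf U;\mathbf V)=D(\mathbf R)$. The theorem thus holds for $\mathbf R$ and the functions $A,B,\mathbf U,\mathbf V$.
\end{proof}

The next proof adapts the soft covering argument of \cite{wyner, cuff}, with permutations in place of codewords.

\begin{theorem}[Exactly independent pairs] \label{thm:exact}
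There are finite variables $R_1,\dots,R_4$ and functions $A,B,U,V$ as in Equation (\ref{eq:square}) such that $(A,B)$ is independent of $(U,V)$ and
\[
I(A;B)+I(U;V)>D(R).
\]
\end{theorem}

\begin{proof}
Fix variables as in the statement of Theorem \ref{thm:example}. Write $O=(A,B)$, $O'=(U,V)$ and $\gamma=I(O;O')$. Take $n$ independent copies, where now $n\to\infty$. Let $\Pi=P(\mathbf O)P(\mathbf O')$, which is a product distribution over the $n$ positions. Let $\lambda$ be the density of $P(\mathbf O,\mathbf O')$ with respect to $\Pi$.

Put $\Lambda=\lceil e^{n\gamma}\rceil$. Given permutations $\pi_1,\dots,\pi_\Lambda$ of the positions, let $T$ be uniform on $\{1,\dots,\Lambda\}$ and independent of $\mathbf R$. Let $Q$ be the distribution of $(\mathbf O,\pi_T\mathbf O')$. Then
\[
\KL(Q\|\Pi)=\frac1\Lambda\sum_{j}\Ex\log\Big(\frac1\Lambda\sum_{i}\lambda\big(\mathbf O,\pi_i^{-1}\pi_j\mathbf O'\big)\Big).
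\]
Choose the permutations independently and uniformly at random. Let $\tau$ be the empirical distribution of $\mathbf O'$. For $i\ne j$, the string $\pi_i^{-1}\pi_j\mathbf O'$ is uniform among the strings with empirical distribution $\tau$, all of which have the same probability. The corresponding value of $\lambda$ therefore has average $p(\tau\mid\mathbf O)/p(\tau)\le1/p(\tau)$. By Jensen's inequality, the average of $\KL(Q\|\Pi)$ over the permutations is at most
\begin{align*}
\Ex\log\Big(\frac{\lambda(\mathbf O,\mathbf O')}{\Lambda}+\frac1{p(\tau)}\Big)
&\le\Ex\log\Big(1+\frac{\lambda(\mathbf O,\mathbf O')}{\Lambda}\Big)+H(\tau)\\
&\le\log2+\Ex\big|\log\lambda(\mathbf O,\mathbf O')-n\gamma\big|+O(\log n)=O(\sqrt n).
\end{align*}
The last step holds because $\log\lambda(\mathbf O,\mathbf O')$ is a sum of $n$ independent, identically distributed, bounded terms with mean $\gamma$. Fix permutations that attain this bound.

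By Marton's inequality, we can couple $(\mathbf A,\mathbf B,\pi_T\mathbf U,\pi_T\mathbf V)$ with a quadruple $(\tilde A,\tilde B,\tilde U,\tilde V)$ of distribution $\Pi$, so that the expected fraction of differing positions tends to zero. Let $Z$ be the correction from the first quadruple to the second. By Equation (\ref{eq:correction}), $H(Z)=o(n)$.

Define $\tilde R_k=(\mathbf R_k,T,Z)$. Then $\tilde A,\tilde B$ are functions of the two rows of $\tilde R$, and $\tilde U,\tilde V$ are functions of its two columns. The pairs $(\tilde A,\tilde B)$ and $(\tilde U,\tilde V)$ are independent, and
\[
I(\tilde A;\tilde B)+I(\tilde U;\tilde V)=n\big(I(A;B)+I(U;V)\big).
\]
On the other hand, applying Equation (\ref{eq:append}) first to $T$ and then to $Z$ gives
\[
D(\tilde R)\le nD(R)+\log\Lambda+4H(Z)=n\big(D(R)+\gamma\big)+o(n).
\]
By Theorem \ref{thm:example}, the first quantity exceeds the second for large $n$.
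\end{proof}

\begin{theorem}[Four variables] \label{thm:nogo}
There is no regular multiple information of order $N\ge4$.
\end{theorem}

\begin{proof}
Such a measure would restrict to one of order four. Take the variables of Theorem \ref{thm:exact} and define $X$ by Equation (\ref{eq:cross}). Then
\[
D(R)\overset{(a)}{\ge}J(X)\overset{(b)}{=}J(B;B;A;A)+J(V;U;V;U)\overset{(c)}{=}I(A;B)+I(U;V)>D(R),
\]
where (a) is Theorem \ref{thm:bounds}, (b) is additivity, and (c) uses properties 2, 4 and 5. This is a contradiction.
\end{proof}

\subsection{Proof of Equation (\ref{eq:gauss})} \label{app:gauss}

\begin{theorem}[Gaussian triples] \label{thm:gauss}
Let $J$ be any function of finite triples with $\Ilo\le J\le\Iup$, extended to real variables as in Section \ref{sec:two}. Then Equation (\ref{eq:gauss}) holds for all scalar jointly Gaussian $X_1,X_2,X_3$ with nonsingular covariance. In particular, it holds for every regular multiple information of order three and for the infimum in Theorem \ref{thm:descriptor}.
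\end{theorem}

\begin{proof}
Invertible affine maps of the individual variables do not change $J$, so we take $X$ centered with unit variances.

\emph{The bounds for Gaussian variables.} Mutual information converges along any refining sequence of finite partitions that generates the Borel sets. Quantizing $X$ and $W$ in this way in Equation (\ref{eq:lower}) gives
\begin{equation} \label{eq:gausslower}
J(X)\ge\sum_k I(X_k;W)-2I(X;W)
\end{equation}
for every jointly Gaussian $W$ with $I(X;W)<\infty$.

Next let $R_1,R_2,R_3$ be Gaussian vectors with nonsingular joint covariance, and let each $X_k$ be a function of $R_{-k}$. Equation (\ref{eq:dtc}), read with differential entropies, becomes
\[
D(R)=I(R_1;R_2,R_3)+I(R_2;R_1,R_3)-I(R_1;R_2).
\]
The same identity holds for finite variables. Hence $D(\hat R)\to D(R)$ along refining quantizations $\hat R$ of the three coordinates.

Fix a quantization $\hat X$ of $X$. By martingale convergence, each $\hat X_k$ agrees with some function of $\hat R_{-k}$ with probability tending to one. Let $Z$ be the correction from this triple of functions to $\hat X$. Equation (\ref{eq:correction}) with $n=1$ gives $H(Z)\to0$. Since $\hat R^Z$ is a leave-one-out representation of $\hat X$, Equation (\ref{eq:append}) gives $\Iup(\hat X)\le D(R)$. Taking the supremum over $\hat X$, we obtain
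\begin{equation} \label{eq:gaussupper}
J(X)\le D(R).
\end{equation}

\emph{The case $s<\pi/2$.} Change signs so that $\rho_{12},\rho_{13}\ge0$. If $\rho_{23}<0$, the triangle inequality for angles would give $\pi-\theta_{23}\le\theta_{12}+\theta_{13}$, that is, $s\ge\pi/2$. Therefore $\rho_{ij}=\cos\theta_{ij}$ for all pairs.

For $\{i,j,k\}=\{1,2,3\}$, put $\alpha_k=s-\theta_{ij}$. Nonsingularity makes the triangle inequalities strict, so $\alpha_k>0$. We also have $\alpha_i+\alpha_j=\theta_{ij}$ and $\alpha_1+\alpha_2+\alpha_3=s$. Define
\[
a_k=\tan\alpha_k,\qquad b_k=a_i+a_j,\qquad a_0=\tan s-a_1-a_2-a_3,\qquad C=\cos s\,\cos\alpha_1\cos\alpha_2\cos\alpha_3 .
\]
The addition formulas give
\begin{equation} \label{eq:trig}
b_k=\frac{\sin\theta_{ij}}{\cos\alpha_i\cos\alpha_j},\qquad
a_0+b_k=\frac{\sin\theta_{ij}}{\cos s\,\cos\alpha_k},\qquad
a_0=\frac{\sin\theta_{12}\sin\theta_{13}\sin\theta_{23}}{C}>0.
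\end{equation}
The third formula follows from the first two and the identity $\cos\alpha_i\cos\alpha_j-\cos s\cos\alpha_k=\sin\theta_{ik}\sin\theta_{jk}$.

Let $W,\xi_1,\xi_2,\xi_3$ be independent centered Gaussians, with variance $1/a_0$ for $W$ and variance one for the others. Put
\[
R_k=a_kW+\sqrt{a_k}\,\xi_k,\qquad \tilde X_k=R_i+R_j .
\]
By Equation (\ref{eq:trig}) and $s=\theta_{ij}+\alpha_k$,
\begin{align*}
a_0\Var\tilde X_k&=b_k(a_0+b_k)=\frac{\sin^2\theta_{ij}}{C},\\
a_0\Cov(\tilde X_i,\tilde X_j)&=b_ib_j+a_0a_k=\frac{\sin\theta_{jk}\sin\theta_{ik}}{C}\cdot\frac{\cos s+\sin\theta_{ij}\sin\alpha_k}{\cos\alpha_k}=\frac{\sin\theta_{jk}\sin\theta_{ik}}{C}\,\cos\theta_{ij}.
\end{align*}
The correlation of $\tilde X_i$ and $\tilde X_j$ is thus $\rho_{ij}$, and we may replace $X$ by $\tilde X$.

The sum of any subset of the $R_k$ is a sufficient statistic of that subset for $W$. Moreover, $\tilde X$ and $R$ determine each other. Hence
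\[
I(\tilde X_k;W)=I(R_{-k};W)=\frac12\log\frac{a_0+b_k}{a_0},\qquad I(\tilde X;W)=I(R;W)=\frac12\log\frac{\tan s}{a_0}.
\]
It follows that
\begin{align*}
D(R)&\overset{(a)}{=}\sum_k I(R_{-k};W)-2I(R;W)=\sum_k I(\tilde X_k;W)-2I(\tilde X;W)\\
&=\frac12\log\frac{\prod_k(a_0+b_k)}{a_0\tan^2s}\overset{(b)}{=}\frac12\log\frac1{\cos^2s\,\tan^2s}=-\log\sin s .
\end{align*}
Step (a) holds because the $R_k$ are independent given $W$, so that Equation (\ref{eq:dtc}) vanishes when all entropies are conditioned on $W$. Step (b) is Equation (\ref{eq:trig}). Equations (\ref{eq:gausslower}) and (\ref{eq:gaussupper}) now give $J(X)=-\log\sin s$.

\emph{The case $s\ge\pi/2$.} We split the covariance into parts supported on pairs of variables, as in \cite{kela}. Let $\Gamma$ be the matrix with zero diagonal and off-diagonal entries $|\rho_{ij}|$. Then
\[
\det(\mathrm{Id}-\Gamma)=1-\sum_{i<j}\cos^2\theta_{ij}-2\prod_{i<j}\cos\theta_{ij}=-4\cos s\prod_{i<j}\cos(s-\theta_{ij})\ge0,
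\]
because $\pi/2\le s\le3\pi/4$ and $0\le s-\theta_{ij}\le\pi/2$. The smaller principal minors are positive, so $\mathrm{Id}-\Gamma$ is positive semidefinite. Taking a Perron eigenvector on each irreducible block of $\Gamma$, we obtain a vector $u$ with positive entries and $(\Gamma u)_i\le u_i$ for every $i$.

Let $\xi_{ij}=\xi_{ji}$ for $i\neq j$ and $\xi_1,\xi_2,\xi_3$ be six independent standard Gaussians. Put $\sigma_{ij}=1$ for $i<j$ and $\sigma_{ij}=\operatorname{sign}\rho_{ij}$ for $i>j$. The variables
\[
\tilde X_i=\sum_{j\ne i}\sigma_{ij}\sqrt{|\rho_{ij}|\,u_j/u_i}\;\xi_{ij}+\sqrt{1-(\Gamma u)_i/u_i}\;\xi_i
\]
have the same joint distribution as $X$. A leave-one-out representation of them is
\[
R_1=(\xi_{23},\xi_2),\qquad R_2=(\xi_{13},\xi_3),\qquad R_3=(\xi_{12},\xi_1).
\]
Its coordinates are independent, so $D(R)=0$. Equation (\ref{eq:gaussupper}) and $\Ilo\ge0$ give $J(X)=0$.
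\end{proof}

\subsection{Shared information of four sources} \label{app:pid}

\begin{theorem}[Four sources] \label{thm:pid}
For $N\ge4$, no measure $I_\cap$ that is invariant under relabeling has properties (i)--(v) of Section \ref{sec:three}.
\end{theorem}

\begin{proof}
Suppose that $I_\cap$ is such a measure, and write $I_\cap(X;Y)$ for its value on a tuple $X$ of sources. We first show that
\begin{equation} \label{eq:target}
I_\cap(X;Y)=I_\cap(X;X)\qquad\text{whenever $Y$ determines $X$.}
\end{equation}
By (i), constant sources have value zero. By (iii), we may therefore join an independent variable to the target without changing $I_\cap$.

Take $n$ copies $(\mathbf X,\mathbf Y)$ and put $d=\lceil n^{3/4}\rceil$. For each outcome $x$ of positive probability, draw a length $L_x$ uniformly from $\{1,\dots,d\}$, and then a list of $L_x$ independent samples from $P(Y\mid x)$. Let $T$ be the collection of these lists, drawn independently of each other and of $\mathbf Y$. Now append each of the $n$ copies of $Y$, in order, to the list indexed by its value of $X$. Call the result $T'$.

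The pairs $(\mathbf Y,T)$ and $(\mathbf X,T')$ determine each other. Given $\mathbf X$, the lists in $T'$ are independent. List $x$ consists of $L_x+n_x$ independent samples from $P(Y\mid x)$, where $n_x$ is the number of occurrences of $x$ in $\mathbf X$.

Let $T''$ be a collection of such lists with lengths $L_x+\lfloor np(x)\rfloor$, independent of $\mathbf X$. The total variation distance between the distributions of $(\mathbf X,T')$ and $(\mathbf X,T'')$ is at most
\[
\frac1d\sum_x\Ex\big|n_x-\lfloor np(x)\rfloor\big|=O(n^{-1/4}).
\]
All lists have length at most $n+d$, so the logarithm of the size of the joint alphabet is $O(n)$. We obtain
\[
nI_\cap(X;Y)\overset{(a)}{=}I_\cap\big(\mathbf X;(\mathbf Y,T)\big)\overset{(b)}{=}I_\cap\big(\mathbf X;(\mathbf X,T')\big)\overset{(c)}{=}I_\cap\big(\mathbf X;(\mathbf X,T'')\big)+o(n)\overset{(a)}{=}nI_\cap(X;X)+o(n),
\]
where (a) is additivity, (b) is a relabeling of the target, and (c) is asymptotic continuity. This proves Equation (\ref{eq:target}).

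Define $J(X)=I_\cap(X;X)$. By Equation (\ref{eq:target}), any two jointly distributed tuples can be evaluated with one common target. Symmetry, monotonicity and the Blackwell property of $J$ then follow from (i). Self-information follows from (i) and (ii), additivity from (iii), and no locking from (v). Replacing the sources by constants in (v) gives non-negativity. Thus $J$ is regular of order $N$, which contradicts Theorem \ref{thm:nogo}.
\end{proof}

\end{document}
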